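# Counterfactual Identifiability via a Sign Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual counterfactual is identifiable when all admissible causal models that fit the observational distribution agree on it. Han et al. (2026) prove that, in fully observed additive noise models (ANMs), the observational distribution and the causal graph determine this value under continuity, support, and first-moment conditions. Their proof recovers the mechanisms from conditional expectations and then follows two models through the graph. We give a shorter proof whose only computation is to average one bounded variable over two events. It needs no moment assumption and conditions only on events of positive probability. The limit theorem for the Bayesian counterfactual posterior therefore also holds without moments. We further show that the support condition is necessary for identifying the counterfactual state.

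## 1 Introduction

A counterfactual query takes an individual whose variables have been observed and asks for the values they would have taken under another treatment (Pearl, 2009). A structural causal model (SCM) answers such a query, but the data do not single out one SCM. Two models can share their graph and their observational distribution and still give different answers (Nasr-Esfahany & Kiciman, 2023).

The usual remedy is to restrict how noise enters the mechanisms, for example monotonically (Lu et al., 2020; Nasr-Esfahany et al., 2023) or additively (Peters et al., 2014). For additive noise, Han et al. (2026, Proposition 1) show that each compatible graph gives a single answer at every factual state in the support, provided the counterfactual parent values also stay in their supports. This is the main theoretical result behind their CAFE predictor. Their proof is already short. It does, however, pass through conditional means, which need not exist and which determine a mechanism only almost everywhere.

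We compare the residuals of two candidate models directly. If the difference between their mechanisms is not constant, then, after a shift, the first residual lies below the second on one event and above it on another. Both events depend only on the parents, so neither changes the law of either residual. This is a contradiction. The note makes three contributions:

1. We give an elementary proof of the full identifiability result, with its integrability hypotheses removed (Section 3; the complete proof is in Appendix A.1).
2. We show that neither the continuity condition nor the support condition can be dropped, and that the latter is exact (Section 4).
3. We deduce the population limit of the counterfactual posterior under the same weaker hypotheses (Appendix A.2).

## 2 Problem Setup

**Notations.** Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$, and let $\mathrm{pa}(i)$ be the parents of node $i$. A model $\mathcal M$ on $G$ generates a real vector $\mathbf V=(V_1,\dots,V_d)$ with law $P$. We write $S_i$ for the support of $\mathbf V_{\mathrm{pa}(i)}$, that is, the set of points all of whose neighborhoods have positive probability. For a root, $S_i$ is a single point.

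**Assumption 1 (Fully observed ANMs).** Every coordinate of $\mathbf V$ is observed, and
$$
V_i=f_i(\mathbf V_{\mathrm{pa}(i)})+U_i,\qquad i=1,\dots,d,
$$
with Borel functions $f_i$ and mutually independent noises $U_i$.

The parents of $i$ are computed from noises other than $U_i$. Hence, whenever $\mathbf V\sim P$,
$$
V_i-f_i(\mathbf V_{\mathrm{pa}(i)})\quad\text{is independent of}\quad\mathbf V_{\mathrm{pa}(i)}.
\tag{1}
$$

**Counterfactual prediction.** Fix a factual state $\mathbf v$, a treatment $T=V_j$, and an outcome $Y=V_k$ with $k\ne j$. The intervention $\operatorname{do}(T=t)$ sets coordinate $j$ to $t$ and holds every other noise at its factual value. The counterfactual state $\mathbf v^t$ is thus, by definition, the solution $\mathbf w$ of
$$
w_j=t,\qquad
w_i-f_i(\mathbf w_{\mathrm{pa}(i)})=v_i-f_i(\mathbf v_{\mathrm{pa}(i)})\quad(i\ne j).
\tag{2}
$$
There is exactly one solution, because each equation gives a coordinate in terms of its parents and $G$ is acyclic. The counterfactual outcome is $y^t=v^t_k$.

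**Proposition 1 (Identifiability, informal).** *ANMs with continuous mechanisms, the same graph, and the same observational distribution agree on every counterfactual whose parent values remain in their observational supports.*

Appendix A.1 states this precisely and proves it. Write $y^t_G$ for the common outcome. Under a prior $\Pi$ on such models, the graph is the only remaining source of counterfactual uncertainty once $P$ is known. The posterior is then the mixture targeted by Han et al.:
$$
p^\star_\Pi(\,\cdot\mid\mathbf v,t,P)=\sum_{G:\,p_\Pi(G\mid P)>0}p_\Pi(G\mid P)\,\delta_{y^t_G}.
\tag{3}
$$

## 3 Method

**Comparing residuals.** Property (1) concerns only the law $P$. We can therefore evaluate the residuals $U$ and $\widetilde U$ of two equivalent models on the same draw of $\mathbf V$. Each is independent of the parents $X$, while their difference is a function $g(X)$. For a threshold $c$, consider
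$$
D=\arctan U-\arctan(\widetilde U+c).
$$
Its sign is that of $g(X)-c$. Yet, by linearity, its mean is the same on every event of positive probability determined by $X$. So $g$ cannot take values on both sides of $c$. Any bounded, strictly increasing function could replace the arctangent.

**Substituting the solution.** In Eq. (2), $f_i$ appears once on each side. Changing it by a constant on $S_i$ leaves the equation true at $\mathbf v^t$, so the counterfactual of the second model never has to be computed.

**What is simplified.** Both proofs start from (1), and both show that equivalent mechanisms differ by a constant. They differ as follows.

| Step in Han et al. (2026, Appendix A.1) | In this note |
|---|---|
| Assume first moments and introduce the noise means | Not needed, since $D$ is bounded |
| Equate two versions of a conditional expectation, then extend the almost-sure identity to the support | One comparison of two events, which have positive probability by continuity |
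| Recover the individual's noises in both models and track their offsets by induction | One substitution into the definition (2) |

The saving carries over to applications. Han et al. verify the moment hypothesis in each of seven benchmark settings, for the true model and for all its competitors (their Appendix A.4). These verifications can now be omitted.

## 4 Examples

Three examples show what the proposition covers and why its two conditions are present.

**Noise without a mean.** Let $T\sim\mathcal N(0,1)$ and $Y=f(T)+U$, with $f$ continuous and $U$ Cauchy. There is no conditional mean of $Y$. Proposition 1 still applies: for the individual $(t_{\mathrm f},y)$, every equivalent ANM on $T\to Y$ with a continuous mechanism gives $y^t=y+f(t)-f(t_{\mathrm f})$.

**Discontinuous mechanisms.** In the same example, take $t\ne t_{\mathrm f}$ and increase $f$ by $1$ at the single point $t$. The law $P$ is unchanged, but $y^t$ increases by $1$.

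**Queries outside the support.** In any ANM, take $\mathbf v\in\operatorname{supp}P$ and suppose that $\mathbf v^t_{\mathrm{pa}(i)}\notin S_i$ for some $i\ne j$. Replace $f_i$ by $f_i+\operatorname{dist}(\cdot,S_i)$. The added term vanishes on $S_i$, so it affects neither $P$ nor continuity there. It is zero at $\mathbf v_{\mathrm{pa}(i)}$ and, since $S_i$ is closed, positive at $\mathbf v^t_{\mathrm{pa}(i)}$. Thus $\mathbf v^t$ fails Eq. (2) in the new model.

Consequently, among all ANMs on $G$ with mechanisms continuous on the $S_i$, the state $\mathbf v^t$ is identifiable *if and only if* the support condition holds. A single coordinate may remain identifiable when the whole state is not.

## 5 Conclusion

Counterfactual identifiability in ANMs reduces to one fact: two residuals cannot reverse their order between events that leave both of their laws unchanged. This gives a brief proof that holds for every noise distribution. Like the original result, it concerns the population law and does not say when the graph itself is identifiable.

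### AI use statement

This note, including its proofs, was written by an AI model.

## A Proof

### A.1 Proof of Proposition 1

**Proposition 2 (Identifiability).** *Let $\mathcal M$ and $\widetilde{\mathcal M}$ satisfy Assumption 1, with mechanisms $f_i$ and $\widetilde f_i$, the same graph $G$, and the same observational law $P$. Let $\mathbf v\in\operatorname{supp}P$, and let $\mathbf v^t$ be its counterfactual state in $\mathcal M$ under $\operatorname{do}(V_j=t)$. Suppose that, for each $i\ne j$:*

*(a) the restrictions of $f_i$ and $\widetilde f_i$ to $S_i$ are continuous;*

*(b) $\mathbf v^t_{\mathrm{pa}(i)}\in S_i$.*

*Then $\mathbf v^t$ is also the counterfactual state in $\widetilde{\mathcal M}$.*

*Proof.* Fix $i\ne j$, draw $\mathbf V\sim P$, and put $X=\mathbf V_{\mathrm{pa}(i)}$ and $g=\widetilde f_i-f_i$. The residuals $U=V_i-f_i(X)$ and $\widetilde U=V_i-\widetilde f_i(X)$ satisfy $U-\widetilde U=g(X)$, and each is independent of $X$ by (1).

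Suppose that on $S_i$ the function $g$ takes values on both sides of some number $c$. By (a) and the definition of support, the events $A=\{g(X)<c\}$ and $B=\{g(X)>c\}$ have positive probability. The bounded variable $D=\arctan U-\arctan(\widetilde U+c)$ is negative on $A$ and positive on $B$. Each of its two terms is independent of $X$, and so has the same mean on $A$ as on $B$. This gives the contradiction
$$
0>\mathbb E[D\mid A]=\mathbb E[D\mid B]>0 .
$$

Hence $g$ is constant on $S_i$. This set contains $\mathbf v_{\mathrm{pa}(i)}$, since $\mathbf v\in\operatorname{supp}P$, and it contains $\mathbf v^t_{\mathrm{pa}(i)}$ by (b). So $\mathbf v^t$ still solves Eq. (2) when each $f_i$ is replaced by $\widetilde f_i$. ∎

This contains the formal proposition of Han et al. (2026, Appendix A.1). Let $\widetilde{\mathcal M}$ be any ANM inducing $P$. Their condition (i), identifiability of the graph, says that $\widetilde{\mathcal M}$ has graph $G$. The continuity part of their condition (ii) gives (a), and their condition (iii) is (b). Thus $(P,\mathbf v,j,t)$ determines $\mathbf v^t$, and with it $y^t$. Their further hypotheses $\mathbb E|V_i|<\infty$ and $\mathbb E|U_i|<\infty$ are not used.

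### A.2 Population limit of the posterior

For completeness, we derive the limit theorem of Han et al. (2026, Appendix A.2) without moments. As in their proof, the method is Doob's (1949; see also Miller, 2018). We treat the factual state as the first term of the sample, so that one conditional independence suffices.

**Proposition 3 (Population limit).** *Fix $t$, and let $\Pi$ be a prior on a standard Borel family of ANMs. Suppose that the observational law is measurable in $\mathcal M$, and that the counterfactual outcome $\mathcal Y(\mathbf v,t;\mathcal M)$ is measurable in $(\mathbf v,\mathcal M)$. Draw $\mathcal M\sim\Pi$ and call its observational law $P$. Given $\mathcal M$, draw $Z=(\mathbf v,\mathbf v^{(1)},\mathbf v^{(2)},\dots)$ i.i.d. from $P$, and set $Y^t=\mathcal Y(\mathbf v,t;\mathcal M)$.*

*Assume that the following holds almost surely for each $G$ with $p_\Pi(G\mid P)>0$: the models in the family with graph $G$ and law $P$ have mechanisms continuous on the $S_i$, and one of them satisfies (b). Then, almost surely, the conditional law of $Y^t$ given $\mathbf v,\mathbf v^{(1)},\dots,\mathbf v^{(n)}$ converges weakly to the mixture (3) as $n\to\infty$.*

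*Proof.* Let $\Pi_P$ be a regular conditional law of $\mathcal M$ given $P$. Almost surely, it is carried by the models inducing $P$. Given $\mathcal M$, the law of $Z$ is $P^{\otimes\mathbb N}$, so $\mathcal M$ and $Z$ are conditionally independent given $P$. By the strong law of large numbers on rational rectangles, $P$ is almost surely a measurable function of $Z$. Therefore $\Pi_P$ is also the conditional law of $\mathcal M$ given $Z$.

Since $\mathbf v$ is a term of $Z$, the law of $Y^t$ given $Z$ is the image of $\Pi_P$ under $\mathcal M'\mapsto\mathcal Y(\mathbf v,t;\mathcal M')$. Almost surely $\mathbf v\in\operatorname{supp}P$. For each graph $G$ of positive weight, Proposition 2 then shows that this map takes the single value $y^t_G$ on the models with graph $G$ and law $P$. The image is therefore (3).

Lévy's upward theorem states that $\mathbb E[\xi\mid\mathcal F_n]\to\mathbb E[\xi\mid\sigma(\bigcup_m\mathcal F_m)]$ almost surely, for integrable $\xi$ and increasing $\sigma$-fields $\mathcal F_n$ (Kallenberg, 2002, Theorem 7.23). Apply it with $\mathcal F_n=\sigma(\mathbf v,\mathbf v^{(1)},\dots,\mathbf v^{(n)})$ and $\xi=\mathbf 1\{Y^t\le q\}$ for each rational $q$. Almost surely, the posterior distribution functions converge at all rationals to that of (3). This implies weak convergence. ∎

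## B Related Works

**Additive noise.** The closest work is Han et al. (2026). The identifiability statement, the limit statement, and the plan of showing that mechanisms differ by constants are taken from that paper. As its authors note, the cancellation of these constants is an instance of the invariance under noise reparameterization studied by Nasr-Esfahany et al. (2023). It is also known in regression that a nonconstant error in the mean function makes the residual depend on the covariates; Sen & Sen (2013, Theorem 3.2) use this under second-moment assumptions. Applying a bounded increasing function to avoid moments is folklore. It is the usual way to show that identically distributed variables with $W\le W'$ are almost surely equal. The contribution here is the two-event argument that combines these ideas.

**Monotone mechanisms.** Lu et al. (2020), Nasr-Esfahany et al. (2023), and Xie et al. (2023) identify counterfactuals for mechanisms that are strictly monotone in a scalar noise. The principle is that an individual keeps their conditional rank. It needs no moments, but it does not by itself give Proposition 2 for every noise law and every factual state. If $U$ is uniform on $[0,1]\cup[2,3]$, two individuals with equal parent values and noises $1$ and $2$ both have rank $1/2$, yet their counterfactual outcomes differ by $1$. One could instead run the proof of Han et al. with lower conditional medians. That also removes the moments, but it retains the conditional laws and the passage from almost-sure to pointwise equality.

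**Other model classes.** Recent identification results treat non-monotone triangular models (Tan et al., 2026), use auxiliary environments (Montagna & Locatello, 2026), or use covariate heterogeneity (Braun et al., 2026). They work under different hypotheses, and none of them is used above.
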